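\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{Stratified Gibbs Sampling for Data-Independent Convergence in Finite Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outliers can make Gibbs sampling of a finite Gaussian mixture arbitrarily slow. A proposed remedy is to update their latent variables as one block, which takes $K^B$ evaluations for $B$ outliers and $K$ components. We show that this remedy can fail: one outlier among $n$ observations drawn from the model freezes every blocked sampler whose blocks leave out a fixed fraction of the data. We then construct an update for an arbitrary block, including the whole sample, whose convergence rate is at most $3/4$ for every data set and every prior. In dimension $D$ it examines $O(B^p)$ allocations, where $p=(K-1)(D+1)(D+2)/2$. The same construction gives an unbiased estimator of the marginal likelihood with relative variance at most one. Under the randomized exponential time hypothesis, the order $KD^2$ of the exponent cannot be improved for $K\geq 3$.
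\end{abstract}

\section{Introduction}

Bayesian finite mixtures are usually fit by giving each observation a latent component label and Gibbs sampling the labels \citep{diebolt}. The resulting chains can be very slow, both in practice \citep{celeux} and in theory \citep{tosh14}. \citet{swanson} traced one cause to outliers. When several observations lie close together in the tails between components, each pulls its component toward the others, and the correlation of their labels tends to one. He proposed sampling these labels as a block. His analysis holds the labels of all other observations fixed, and his update evaluates all $K^B$ allocations of the block. This leaves open whether blocking gives fast convergence to the true posterior, and whether any update of polynomial cost has a convergence rate that outliers cannot push toward one.

Existing guarantees do not settle these questions. \citet{mou} treat a tempered posterior for two symmetric components. \citet{kumar} sample in polynomial time in high dimension when the data come from the model and the covariances are known and spherical. \citet{koehler} allow arbitrary data for two symmetric components of known covariance in fixed dimension, but their running time grows polynomially with the strength of the interactions, and so with the distance of the outliers. The non-reversible sampler of \citet{ascolani} moves one label at a time, and the sampler of \citet{titsias} searches a Hamming ball. Direct simulation is available for discrete data \citep{fearnhead}, and perfect samplers come without polynomial bounds \citep{casella02}. When the dimension is unrestricted, posterior sampling is NP-hard \citep{tosh19}.

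We answer both questions for a fixed number of components and a fixed dimension, with unknown weights, means and covariances. The first answer is negative: labels outside the block adapt to an outlier's allocation and then hold it in place (Theorem \ref{thm:slow}). The second is positive and is our main result. We partition the parameter space at random into polynomially many strata, and draw one parameter for each from a complete-data posterior. Resampling these draws gives a reversible update with convergence rate at most $3/4$, whatever the data and the prior (Theorem \ref{thm:main}). To our knowledge this is the first sampler for the model with polynomial cost and a rate bound that does not depend on the data. We also show that the exponent in its cost has the right order (Theorem \ref{thm:hard}).

Several ingredients are known. Writing labels as functions of the parameter and independent noise is a non-centred parameterization \citep{papa}, here by the Gumbel-max device \citep{maddison}. Counting the partitions that a low-dimensional parameter can induce underlies exact $k$-means algorithms \citep{inaba}. Complete-data posteriors are standard importance densities \citep{fs04,leerobert}, and \citet{casella04} stratify allocations by cluster sizes. The resampling step, and its analysis by Jensen's inequality, follow \citet{adh} and \citet{alv}. What we add is the choice of strata, which makes the importance weights have a universally bounded second moment.

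Section \ref{sec:model} sets out the model, and Section \ref{sec:slow} shows that blocking can fail. Section \ref{sec:strata} constructs the strata and the marginal likelihood estimator. Section \ref{sec:sampler} gives the sampler and its convergence rate, Section \ref{sec:cost} the lower bound on cost, and Section \ref{sec:disc} a discussion. The longer proofs are in the Supplementary Material.

\section{Gaussian mixture model and blocking set}
\label{sec:model}

Let $Y_1,\dots,Y_N\in\R^D$ be modelled by the density $L_\theta(y)=\sum_{k=1}^K w_k\,\phi(y\mid\mu_k,\Sigma_k)$, where $K\geq2$, $\phi$ is the Gaussian density and $\theta=(w_k,\mu_k,\Sigma_k)_{k\leq K}$. Write $C_i$ for the label of $Y_i$. The \emph{conjugate prior} takes the weights to be Dirichlet$(\beta,\dots,\beta)$ and the pairs $(\mu_k,\Sigma_k)$ to be independent with a common proper Gaussian inverse Wishart law, GIW$(m_0,\kappa_0,\nu_0,\Sigma_0)$.

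Fix a blocking set $b$ of $B\geq1$ indices. For an allocation $c\in\{1,\dots,K\}^b$ put
\begin{equation}
\gamma(\theta,c)=\gamma_0(\theta)\prod_{i\in b}w_{c_i}\phi(Y_i\mid\mu_{c_i},\Sigma_{c_i}),\qquad
\gamma(\theta)=\sum_c\gamma(\theta,c)=\gamma_0(\theta)\prod_{i\in b}L_\theta(Y_i).
\label{eq:gamma}
\end{equation}
Here $\gamma_0\geq0$ is any function for which $Z=\int\gamma(\theta)\,d\theta$ is positive and finite. We write $\pi$ for the law $\gamma(\theta,c)/Z$ and for its marginals and conditionals. Three choices matter.

\begin{itemize}
\item In the \emph{full} case, $b$ is the whole sample and $\gamma_0$ is the prior. Then $\pi(c)$ is the true posterior and $Z$ is the marginal likelihood.
\item In the \emph{conditional} case, $\gamma_0$ is the prior times the complete-data likelihood of the unblocked observations. A draw from $\pi(c)$ is an exact blocked Gibbs update.
\item In the \emph{marginal} case, $\gamma_0$ is the prior times $\prod_{i\notin b}L_\theta(Y_i)$. Then $\pi(c)$ is the true posterior of the blocked labels, with the others summed out.
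\end{itemize}

Consider the first two cases under the conjugate prior. Let $n_k$ be the number of unblocked observations in component $k$, and let $m_k,S_k$ be the GIW location and scale after updating by them. Let $B_k$ be the number of $i\in b$ with $c_i=k$. Then $\pi(\theta\mid c)$ is again Dirichlet--GIW, and
\begin{equation}
\pi(c)\propto\prod_{k=1}^K
\frac{\Gamma(\beta+n_k+B_k)\;\Gamma_D\bigl((\nu_0+n_k+B_k)/2\bigr)}
{(\kappa_0+n_k+B_k)^{D/2}\;\det S_k(c)^{(\nu_0+n_k+B_k)/2}},
\label{eq:collapsed}
\end{equation}
where $\Gamma_D$ is the multivariate gamma function and, with $z_i=Y_i-m_k$ and sums over $\{i\in b:c_i=k\}$,
\[
S_k(c)=S_k+\sum z_iz_i^T-\frac{(\sum z_i)(\sum z_i)^T}{\kappa_0+n_k+B_k}.
\]

In every case the labels are independent given $\theta$. Let $t(y)$ be the vector of the $(D+1)(D+2)/2$ monomials in $y$ of degree at most two, and let $t_i=t(Y_i)$. Then
\begin{equation}
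\pi(C_i=k\mid\theta)\propto\exp\langle\eta_k(\theta),t_i\rangle,\qquad \eta_K=0,
\label{eq:softmax}
\end{equation}
so the labels depend on $\theta$ only through
\[
\eta=(\eta_1,\dots,\eta_{K-1})\in\R^p,\qquad p=(K-1)(D+1)(D+2)/2 .
\]
The map $\theta\mapsto(\eta,\mu_K,\Sigma_K)$ is a diffeomorphism onto an open set, and we use it as our coordinate system.

The convergence rate $\rho$ of a reversible chain is the norm of its transition operator on mean-zero functions in $L^2$ of the stationary law. Costs are stated for fixed $K$ and $D$. Outside Section \ref{sec:cost}, they count arithmetic operations, evaluations of elementary and gamma functions, and draws of standard random variates.

\section{Slow convergence of blocked Gibbs sampling}
\label{sec:slow}

By a \emph{contaminated sample} we mean $N=n+B$ observations of the following kind. The $n$ \emph{regular} observations are independent draws from $L_{\theta^*}$, where $\theta^*$ is fixed and has $K$ distinct components with positive weights. The $B$ \emph{outliers}, indexed by $b$, may be chosen after seeing the regular ones, subject only to
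\[
\sum_{i\in b}\bigl(\log n+|Y_i|^2\bigr)\leq\delta_n n
\]
for a fixed sequence $\delta_n\to0$. We use the conjugate prior. Statements about contaminated samples hold with probability tending to one as $n\to\infty$, simultaneously for all such outliers. The first is a standard localization.

\begin{lemma}
\label{lem:local}
Let $U$ be a sufficiently small closed ball centred at $\theta^*$. There are constants $0<a_0<a_1$ such that the following hold for a contaminated sample.
\begin{enumerate}
\item[(i)] The posterior probability that no relabelling of $\theta$ lies in $U$ is at most $e^{-a_0n}$.
\item[(ii)] In the marginal case, each $H_c=-\log\gamma(\cdot,c)$ satisfies $a_0nI\preceq\nabla^2H_c\preceq a_1nI$ on $U$. Its minimizer $\hat\theta_c$ over $U$ is within $o(1)$ of $\theta^*$, uniformly in $c$.
\end{enumerate}
\end{lemma}

Fix such a ball, of radius at most one and disjoint from its relabellings. Take $K=2$ and a single outlier $Y_0$. Call the outlier \emph{balanced} if the posterior probability of $C_0=1$, given $\theta\in U$, lies in $[1/4,3/4]$. This is the posterior version of lying equidistant between the components.

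Balanced outliers exist at every large admissible distance when, for example, $(\Sigma_1^*)^{-1}-(\Sigma_2^*)^{-1}$ is indefinite. Indeed, for small $U$ the log odds $\langle\eta,t(Y_0)\rangle$ then tend to $+\infty$ along one direction and to $-\infty$ along another, uniformly on $U$. The intermediate value theorem applies on each large sphere.

\begin{theorem}
\label{thm:slow}
Let $K=2$ and $\epsilon>0$. There is $a_2>0$ such that the following holds for a contaminated sample with one balanced outlier at distance $d=|Y_0|$. Consider any random-scan blocked Gibbs sampler for the posterior of all the labels, in which each block omits at least $\epsilon n$ regular observations. The blocks and their selection probabilities may depend on the data, but not on the current state. Then
\[
\rho\;\geq\;1-a_2^{-1}\exp(-a_2d^4/n).
\]
The same bound holds for the induced chain on unlabelled partitions.
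\end{theorem}

The reason is as follows. Moving the outlier to the other component shifts the fitted parameter by order $d^2/n$. Any $\epsilon n$ labels determine $\eta$ to within order $n^{-1/2}$. Once $d\gg n^{1/4}$, the unblocked labels therefore reveal the outlier's allocation, and conditioning on them fixes it. This is consistent with \citet{swanson}, who assumes that one allocation of the regular observations carries almost all the posterior mass. That assumption fails when the components are fixed and $n$ grows.

So the regular labels must be summed out, or nearly all of them must enter the block. We next build an update that can do either without enumerating allocations.

\section{Stratifying the posterior}
\label{sec:strata}

We return to arbitrary data and arbitrary $\gamma_0$. Let $\xi=(\xi_{ik})_{i\in b,\,k\leq K}$ be independent standard Gumbel variables, so that each $e^{-\xi_{ik}}$ is standard exponential. To each allocation $c$ attach the open polyhedron
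\[
P_\xi(c)=\bigl\{\eta\in\R^p:\ \langle\eta_{c_i},t_i\rangle+\xi_{ic_i}>\langle\eta_k,t_i\rangle+\xi_{ik}\ \text{ for all } i\in b,\ k\neq c_i\bigr\}.
\]
The \emph{stratum} of $c$ is $\Theta_\xi(c)=\{\theta:\eta(\theta)\in P_\xi(c)\}$. Let $\mathcal C_\xi$ be the list of allocations whose polyhedron is nonempty.

\begin{lemma}
\label{lem:strata}
For every $\theta$ and $c$, $\Pr\{\theta\in\Theta_\xi(c)\}=\pi(c\mid\theta)$. The strata are disjoint, and almost surely they cover the parameter space up to a null set. Moreover
\[
|\mathcal C_\xi|\leq M:=\sum_{j=0}^p\binom{BK(K-1)/2}{j}=O(B^p),
\]
and $\mathcal C_\xi$ can be listed in $O(B^{p+2})$ operations.
\end{lemma}

\begin{proof}
For fixed $\theta$, the variables $e^{-\xi_{ik}}/\pi(C_i=k\mid\theta)$ are independent exponentials with rates $\pi(C_i=k\mid\theta)$. By (\ref{eq:softmax}), $\theta\in\Theta_\xi(c)$ exactly when, for each $i$, the unique smallest of them has index $c_i$. This gives the first claim. Ties have probability zero, so Fubini's theorem gives the second.

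The polyhedra are disjoint and are bounded by the $BK(K-1)/2$ hyperplanes $\langle\eta_k-\eta_l,t_i\rangle=\xi_{il}-\xi_{ik}$. These cut $\R^p$ into at most $M$ regions \citep{buck}, and each nonempty polyhedron contains a region.

To list $\mathcal C_\xi$, add the observations one at a time and keep the partial allocations whose polyhedron is nonempty. There are at most $M$ at each stage. Testing one extension is a linear program with $p+1$ variables and $O(B)$ constraints, which takes $O(B)$ operations in fixed dimension \citep{megiddo}.
\end{proof}

Suppose that for each $c$ we have a density $g_c$ with
\begin{equation}
\pi(\theta\mid c)\leq A\,g_c(\theta)\quad\text{for all }\theta .
\label{eq:dom}
\end{equation}
The default is $g_c=\pi(\cdot\mid c)$, for which $A=1$. A \emph{stratified sample} consists of $\xi$ and, independently of it and of each other, draws $\theta_c\sim g_c$. Its weights are
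\begin{equation}
W_c=I\{\theta_c\in\Theta_\xi(c)\}\,\frac{\gamma(\theta_c)}{g_c(\theta_c)},\qquad \hat Z=\sum_cW_c .
\label{eq:weights}
\end{equation}
Since $W_c=0$ for $c\notin\mathcal C_\xi$, at most $M$ of the draws need to be made. In proofs we imagine them all made.

\begin{theorem}
\label{thm:evidence}
For every data set and every $\gamma_0$, $\E\hat Z=Z$ and $\operatorname{Var}(\hat Z)\leq AZ^2$.
\end{theorem}

\begin{proof}
Given $\xi$, the $W_c$ are independent with means $\int_{\Theta_\xi(c)}\gamma$. By Lemma \ref{lem:strata} these means add up to $Z$ for almost every $\xi$. So $\hat Z$ is unbiased, and its variance is the expected conditional variance. Using $\pi(c\mid\theta)\pi(\theta)=\pi(c)\pi(\theta\mid c)$,
\[
\operatorname{Var}(\hat Z)\leq\sum_c\E W_c^2
=Z^2\sum_c\int\frac{\pi(c\mid\theta)\,\pi(\theta)^2}{g_c(\theta)}\,d\theta
=Z^2\sum_c\pi(c)\int\frac{\pi(\theta\mid c)}{g_c(\theta)}\,\pi(\theta)\,d\theta\leq AZ^2 .\qedhere
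\]
\end{proof}

In the full case with the conjugate prior, averaging independent copies estimates the marginal likelihood to relative root mean square error $\delta\leq1$ in $O(N^{p+2}\delta^{-2})$ operations. No mode has to be located and no correction for label switching is needed. See \citet{hairault} for the difficulties of the usual estimators.

\section{Stratified Gibbs sampling}
\label{sec:sampler}

\subsection{Arbitrary data}

Fix an integer $r\geq1$. From the current allocation $c$, one update proceeds as follows.

\begin{enumerate}
\item[Step 1] Draw $\theta\sim\pi(\cdot\mid c)$. With independent standard exponentials $E_i$ and $E_{ik}$, define $\xi$ by
\[
e^{-\xi_{ik}}=\pi(C_i=k\mid\theta)\,E_i+I\{k\neq c_i\}\,E_{ik}.
\]
\item[Step 2] Put $\theta_c=\theta$, and draw $\theta_{c'}\sim g_{c'}$ for the other $c'\in\mathcal C_\xi$. Compute the weights (\ref{eq:weights}) and call them $W^0$.
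\item[Step 3] Generate $r$ independent stratified samples, with weights $W^1,\dots,W^r$.
\item[Step 4] Move to $c'$ with probability proportional to $T_{c'}=\sum_{j=0}^rW^j_{c'}$.
\end{enumerate}

\noindent By the lack of memory of the exponential distribution, Step 1 draws $\xi$ from the Gumbel law conditioned on $\theta\in\Theta_\xi(c)$.

\begin{theorem}
\label{thm:main}
For every data set, every block and every $\gamma_0$, the transition matrix $P$ of this update is reversible with respect to $\pi(c)$, and
\[
P(c,c')\geq\frac{r}{r+2A+1}\,\pi(c')\qquad\text{for all }c,c'.
\]
In particular, for $r=A=1$ we have $\rho\leq3/4$, and from any starting allocation the total variation distance to $\pi$ after $t$ updates is at most $(3/4)^t$.
\end{theorem}

\begin{proof}
Let $Q$ be the law of a stratified sample and $Q_c$ the law of the sample built in Steps 1 and 2. By Lemma \ref{lem:strata},
\begin{equation}
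\frac{dQ_c}{dQ}=\frac{\pi(\theta_c\mid c)}{g_c(\theta_c)}\cdot\frac{I\{\theta_c\in\Theta_\xi(c)\}}{\pi(c\mid\theta_c)}=\frac{W_c}{Z\pi(c)} .
\label{eq:bias}
\end{equation}
Put $T=\sum_cT_c$, and let $\E$ refer to $r+1$ independent samples from $Q$, with $0/0=0$. By (\ref{eq:bias}) and exchangeability,
\begin{equation}
\pi(c)P(c,c')=\frac1Z\,\E\Bigl[\frac{W_c^0\,T_{c'}}{T}\Bigr]=\frac1{(r+1)Z}\,\E\Bigl[\frac{T_c\,T_{c'}}{T}\Bigr].
\label{eq:flow}
\end{equation}
This is symmetric in $c$ and $c'$, which proves reversibility.

Next we bound the mean of $\hat Z$ under $Q_c$. The retained draw contributes $\int\pi(\theta\mid c)\gamma(\theta)/g_c(\theta)\,d\theta\leq AZ$. Given $\xi$, the other draws contribute $\sum_{c''\neq c}\int_{\Theta_\xi(c'')}\gamma\leq Z$. So the mean is at most $(A+1)Z$, for every $c$.

Let $\E_{c,c'}$ refer to independent samples with laws $Q_c,Q_{c'},Q,\dots,Q$. Then
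\[
\E_{c,c'}T\leq2(A+1)Z+(r-1)Z=(r+2A+1)Z .
\]
Drop $W^0_{c'}$ from $T_{c'}$ in the middle term of (\ref{eq:flow}). Applying (\ref{eq:bias}) twice and then Jensen's inequality gives
\[
P(c,c')\geq\frac{r}{Z\pi(c)}\,\E\Bigl[\frac{W_c^0W_{c'}^1}{T}\Bigr]
=rZ\pi(c')\,\E_{c,c'}\Bigl[\frac1T\Bigr]\geq\frac{r\,\pi(c')}{r+2A+1}.
\]
For $r=A=1$, $P$ is thus a mixture of an exact draw from $\pi$, with weight $1/4$, and another $\pi$-reversible transition matrix. The remaining claims follow.
\end{proof}

\begin{corollary}
\label{cor:conj}
Take the conjugate prior and any data.
\begin{enumerate}
\item[(i)] The posterior of all $N$ labels can be sampled to total variation error $\delta\leq1/2$ in $O(N^{p+2}\log(1/\delta))$ operations.
\item[(ii)] In a random-scan blocked Gibbs sampler, an exact update of $B$ labels can be replaced by one costing $O(B^{p+2})$ operations, given $(n_k,m_k,S_k)_{k\leq K}$. The spectral gap stays at least a quarter of its original value.
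\end{enumerate}
The implied constants depend only on $K$ and $D$.
\end{corollary}

\begin{proof}
Take $r=1$ and $g_c=\pi(\cdot\mid c)$, which is an explicit Dirichlet--GIW density. Each of the at most $2M$ draws and weights costs $O(B)$, and the two lists cost $O(B^{p+2})$. Part (i) is Theorem \ref{thm:main} in the full case. In part (ii) the chain stays reversible and each transition probability is at least a quarter of what it was. The same is therefore true of the Dirichlet form.
\end{proof}

For example, with two univariate components $p=3$. For a block of $50$ observations, each stratified sample then has at most $20{,}876$ allocations, out of $2^{50}\approx10^{15}$. Lemma \ref{lem:strata} and Theorems \ref{thm:evidence} and \ref{thm:main} use only conditional independence and (\ref{eq:softmax}). They hold for mixtures of any exponential family, with $t(y)$ the sufficient statistic extended by a constant.

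\subsection{Contaminated samples}

When most of the data follow the model, only the outliers need to be stratified, and the cost becomes nearly linear in $N$. We use the marginal case with $\gamma_0$ restricted to $U$. Restricting to a region where the likelihood is strongly log-concave is also the first step in \citet{kumar}.

\begin{corollary}
\label{cor:cont}
For a contaminated sample, given $U$, $a_0$ and $a_1$, there is a stratified update of the outliers' labels with $\rho\leq1/2$ and expected cost $O(B^pN\log N+B^{p+2})$. After $t$ updates from any start, draw $\theta$ and the regular labels from their conditional laws, and relabel uniformly at random. The result is within $2^{-t}+e^{-a_0n}$ of the true joint posterior in total variation.
\end{corollary}

On the data of Theorem \ref{thm:slow} this update costs $O(N\log N)$, while the blocked samplers have relaxation time at least $a_2\exp(a_2d^4/n)$. The centre of $U$ may be replaced by any consistent estimate of $\theta^*$, since the ball then lies between two fixed balls. The cost of finding that estimate is not counted.

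\section{Partial synergism and the cost of blocking}
\label{sec:cost}

We now show that an exponent of order $KD^2$ is needed, even for the conditional law (\ref{eq:collapsed}). The hard blocks consist of outliers that each hesitate between two components. Two such outliers may share only one of their components, a form of what \citet{swanson} calls partial synergism.

Give the space of $K$-tuples of symmetric $(D-4)\times(D-4)$ matrices the Frobenius inner product. A \emph{probe} is a tuple $\psi=(e_k-e_l)\otimes xx^T$, where $k\neq l$ and $x\in\R^{D-4}$. It has $xx^T$ in place $k$, $-xx^T$ in place $l$, and zeros elsewhere. It stands for an outlier with spin $+1$ if allocated to $k$ and $-1$ if allocated to $l$. Every real multiple of a probe is a probe. An \emph{energy} is a function on $\{\pm1\}^B$ of the form
\begin{equation}
\mathcal E(\sigma)=\tfrac12\Bigl|\sum_{i=1}^B\sigma_i\psi_i\Bigr|^2+\sum_{i=1}^Bh_i\sigma_i+\text{constant},
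\label{eq:energy}
\end{equation}
where the $\psi_i$ are probes and the $h_i$ are real.

\begin{lemma}
\label{lem:embed}
Fix $K$, $D>4$ and the hyperparameters. Let $H\geq2$ bound $B$, the $|h_i|$ and the $|x_i|$ of an energy. There is an instance of (\ref{eq:collapsed}) with the following property. With probability at least $9/10$, a draw puts every outlier in one of its two components and has
\[
\mathcal E(\sigma)\geq\max\mathcal E-B\log K-5 .
\]
Its entries are rationals with $O(\log H)$ digits, computable in polynomial time from $O(\log H)$ digits of the $x_i$ and $h_i$.
\end{lemma}

The next lemma binds twelve outliers into a unit that has two ground states and affects only an off-diagonal block of the covariances. This lets us place on the order of $KD^2$ such units without interference.

Index three components by $j\in\mathbb Z_3$, and let $R$ be the rotation of $\R^2$ through $120^\circ$. For $j=0,1$ let $f$ run over $(1,0)$ and $(0,1)$. For $j=2$ let $f$ run over $(1,\pm1)/\sqrt2$. For each $j$ and $f$, and each sign $\varepsilon=\pm1$, take the probe
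\[
\varepsilon\,(e_j-e_{j+1})\otimes xx^T,\qquad x=(f,\varepsilon R^jf)/\sqrt2\in\R^2\oplus\R^2 .
\]
Write $V(\sigma)=\sum_i\sigma_i\psi_i$ for the signed sum of these twelve probes, and $V=V(1,\dots,1)$.

\begin{lemma}
\label{lem:gadget}
The $j$th matrix of $V$ is $J_j-J_{j-1}$, where $J_j=\bigl(\begin{smallmatrix}0&R^{-j}\\R^j&0\end{smallmatrix}\bigr)$, and $|V|^2=36$. There is an absolute constant $\epsilon_0\in(0,1]$ such that $|V(\sigma)|^2\leq36-2\epsilon_0$ unless all twelve spins are equal.
\end{lemma}

The randomized exponential time hypothesis states that, for some $\delta>0$, no bounded-error randomized algorithm solves 3-SAT with $v$ variables in time $O(2^{\delta v})$. It implies the same statement for 3-colouring of graphs with $v$ vertices \citep{ipz}.

\begin{theorem}
\label{thm:hard}
Assume the randomized exponential time hypothesis. There is an absolute constant $a>0$ with the following property. Fix any hyperparameters and any $K\geq3$ and $D\geq8$ with $aKD^2\geq1$. Then no randomized algorithm, given $(Y_i)_{i\in b}$ and $(n_k,m_k,S_k)_{k\leq K}$ as rationals of total bit length $\mathcal L$, samples from (\ref{eq:collapsed}) to total variation error $1/2$ in time $O(\mathcal L^{aKD^2})$.
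\end{theorem}

Time is measured here in bit operations. The theorem thus excludes any version of Corollary \ref{cor:conj}(ii) that has exponent $o(KD^2)$ and can be run at polynomial precision. The counts $n_k$ in the hard instances are written in binary and are not polynomially bounded in $B$. Equivalently, the instances are full posteriors for $B$ observations under informative, component-specific GIW priors. We make no such claim about the exponent of $N$ under one fixed prior.

\section{Discussion}
\label{sec:disc}

Slow convergence caused by outliers is not confined to the outliers' own labels, and a block containing them does not remove it. It can nevertheless be removed for all data at once. Given the Gumbel noise, only polynomially many allocations are compatible with any parameter value, and one draw for each is enough to bound both the convergence rate and the variance of the marginal likelihood estimate. Neither bound involves the separation of the components, the positions of the outliers or the correctness of the model.

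Our results are theoretical, and we report no simulations. The update improves on enumeration only when $B$ is large compared with $p$, so its direct use is limited to few components in low dimension. Theorem \ref{thm:hard} shows that some such limit applies to every method with the same guarantee. Its proof needs three components. With two, the outliers can be oriented so that all the interactions in (\ref{eq:energy}) are nonnegative, and we do not know whether an exponent of order $D^2$ is necessary.

\clearpage
\begin{center}
\textbf{\large Supplementary Material}
\end{center}

\begin{proof}[{\bf Proof of Lemma \ref{lem:local}}]
We begin with (ii). The Fisher information at $\theta^*$ is nonsingular. Indeed, a null direction gives an identity $\sum_kP_k(y)\phi(y\mid\mu_k^*,\Sigma_k^*)=0$, where the $P_k$ are polynomials that all vanish only if the direction is zero. Along a generic ray from the origin, the exponents of distinct Gaussians differ by nonconstant polynomials. Comparing rates of decay shows that every $P_k$ vanishes on the ray, and hence identically.

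On a compact ball about $\theta^*$, the first two derivatives of $\log L_\theta(y)$ are continuous in $\theta$ and are $O(1+|y|^4)$. By the uniform law of large numbers, $n^{-1}$ times the Hessian of the regular observations' negative log-likelihood converges uniformly to a continuous limit. At $\theta^*$ this limit is the Fisher information, so it is positive definite on a small ball $U$. With probability tending to one, the gradient at $\theta^*$ is $O(n^{2/3})$.

The prior and the outliers add $O(\sum_{i\in b}(1+|Y_i|^2))=o(n)$ to the first two derivatives of $H_c$, uniformly in $c$ and on $U$. This gives the Hessian bounds and $\nabla H_c(\theta^*)=o(n)$. Strong convexity then gives $|\hat\theta_c-\theta^*|=o(1)$.

For (i) we follow \citet{schwartz}. Let $U^*$ be the union of the relabellings of $U$. We claim that the laws $L_\theta$ with $\theta\notin U^*$ avoid a weak neighbourhood of $L_{\theta^*}$. Suppose instead that a sequence of them converges weakly to $L_{\theta^*}$. Along a subsequence the weights converge. The components with positive limiting weight are tight, so along a further subsequence their means and covariances converge. The limiting mixture has a density, so none of these limits is degenerate. Finite Gaussian mixtures are identifiable \citep{yakowitz}, so the parameters converge to a relabelling of $\theta^*$, a contradiction.

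Apply Hoeffding's inequality to the finitely many bounded functions that define the neighbourhood. This gives a constant $a'>0$ and events $\mathcal A_n$, depending only on the regular observations, whose probability tends to one under $\theta^*$ and is at most $e^{-a'n}$ under every $\theta\notin U^*$.

Let $\Lambda_n(\theta)$ be the likelihood ratio of the regular observations against $\theta^*$, and let $\Pi$ be the prior. Each outlier has $L_\theta(Y_i)\leq G(\theta):=\max(1,\max_k\det\Sigma_k^{-1/2})$, and $B\leq B_n:=\delta_nn/\log n$. The formula for the moments of a Wishart determinant gives $\int G^{B_n}d\Pi\leq e^{O(1+B_n\log n)}=e^{o(n)}$. By Fubini's theorem,
\[
\E\Bigl[I_{\mathcal A_n}\int_{\theta\notin U^*}\Lambda_nG^{B_n}\,d\Pi\Bigr]\leq e^{-a'n+o(n)} .
\]
So with probability tending to one the inner integral is at most $e^{-a'n/2}$.

On the ball of radius $1/n$ about $\theta^*$, $\Lambda_n$ is bounded below by a constant and $\prod_{i\in b}L_\theta(Y_i)\geq e^{-o(n)}$. This ball has prior mass $n^{-O(1)}$. The posterior probability of $\theta\notin U^*$ is therefore at most $e^{-a'n/2+o(n)}$. Decreasing $a_0$ if necessary gives (i).
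\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:slow}}]
Implied constants depend only on $\theta^*$, $U$, $\epsilon$ and the prior. Let $\pi'$ be the joint posterior of $\theta$ and all the labels, conditioned on $\theta$ lying in $U$ or its relabelling. It is within $e^{-a_0n}$ of the posterior in total variation. Put $\iota=1$ if $\theta\in U$ and $\iota=-1$ otherwise. Let $k$ be the outlier's label after $\theta$ is relabelled into $U$. Relabelling changes the sign of $\eta$.

\emph{The two allocations give separated parameters.} By (\ref{eq:softmax}), $H_2-H_1=\langle\eta,t_0\rangle$, where $t_0=t(Y_0)$. This function is linear in our coordinates, with gradient $s=(t_0,0)$. Both minimizers are interior, so
\[
s=\nabla H_2(\hat\theta_1)-\nabla H_2(\hat\theta_2)=\bar H(\hat\theta_1-\hat\theta_2),
\]
where $\bar H$ is an average of Hessians and $0\prec\bar H\preceq a_1nI$. Writing $\hat\eta_j=\eta(\hat\theta_j)$, we get $\langle t_0,\hat\eta_1-\hat\eta_2\rangle=s^T\bar H^{-1}s\geq|t_0|^2/(a_1n)$. Hence
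\[
\Delta:=|\hat\eta_1-\hat\eta_2|=\Omega(d^2/n).
\]
Also $\hat\eta_j=\eta(\theta^*)+o(1)$ and $\eta(\theta^*)\neq0$. So the four points $\pm\hat\eta_1,\pm\hat\eta_2$ are at least $\Delta$ apart.

By the Hessian bounds, the density on $U$ proportional to $e^{-H_j}$ is at most a constant times the Gaussian density with mean $\hat\theta_j$ and covariance $(a_0n)^{-1}I$. Thus for all $x>0$,
\begin{equation}
\pi'\{|\eta-\iota\hat\eta_k|>x\}=O\bigl(e^{-\Omega(nx^2)}\bigr).
\label{eq:conc}
\end{equation}

\emph{The unblocked labels detect the separation.} For a set $S$ of at least $\epsilon n$ regular indices, put
\[
G_S=\sum_{i\in S}\bigl(I\{C_i=1\}-\tfrac12\bigr)t_i,\qquad
m_S(\eta)=\E[G_S\mid\theta]=\tfrac12\sum_{i\in S}\tanh\bigl(\langle\eta,t_i\rangle/2\bigr)\,t_i .
\]
The Jacobian of $m_S$ is $\frac14\sum_{i\in S}\cosh^{-2}(\langle\eta,t_i\rangle/2)\,t_it_i^T$. We claim that its eigenvalues are of exact order $n$, uniformly in $S$ and in $|\eta|\leq|\eta(\theta^*)|+1$. The upper bound holds because $\sum|t_i|^2=O(n)$ over the regular observations.

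For the lower bound, recall that a nonzero polynomial vanishes only on a null set. By compactness there is $\kappa>0$ such that, for $Y\sim L_{\theta^*}$ and every unit vector $u$,
\[
\Pr\{|t(Y)|>1/\kappa\ \text{ or }\ |\langle u,t(Y)\rangle|<\kappa\}<\epsilon/4 .
\]
These events form a Vapnik--Chervonenkis class. So with probability tending to one, each contains at most $\epsilon n/2$ regular observations. For each $u$, at least $\epsilon n/2$ indices of $S$ then contribute at least a fixed positive amount to the quadratic form at $u$. This proves the claim.

It follows that $|m_S(\eta)-m_S(\eta')|$ is of exact order $n|\eta-\eta'|$ on this ball. Given $\theta$ the labels are independent, so Hoeffding's inequality gives $\pi'\{|G_S-m_S(\eta)|>nx\}=O(e^{-\Omega(nx^2)})$.

Let $\hat k_S$ be the index $j\in\{1,2\}$ for which $G_S$ is closest to the pair $\pm m_S(\hat\eta_j)$, with ties going to $1$. It depends only on the labels in $S$ and is unchanged by relabelling. Take $x$ to be a small multiple of $\Delta$ in the last bound and in (\ref{eq:conc}). Since $m_S$ is odd, we obtain, uniformly in $S$,
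\[
\pi'\{\hat k_S\neq k\}\leq\zeta,\qquad\text{where }\zeta=O\bigl(e^{-\Omega(d^4/n)}\bigr).
\]
Because $d^4/n=o(n)$, we may also assume that $\zeta\geq e^{-a_0n}$.

\emph{Conclusion.} Let $F$ be $\hat k_S$ with $S$ the set of all regular indices. For every admissible $S$, the posterior probability that $F\neq\hat k_S$ is at most $3\zeta$. A block update that omits $S$ preserves both the posterior and $\hat k_S$. At stationarity it therefore changes $F$ with probability at most $6\zeta$, and so does any mixture of such updates.

If $\zeta\leq1/16$, balance puts the posterior probability of $F=1$ in $[1/8,7/8]$, so $\operatorname{Var}(F)\geq7/64$. The variational formula for the spectral gap gives $1-\rho\leq3\zeta/\operatorname{Var}(F)=O(\zeta)$. If $\zeta>1/16$ this bound is trivial. Finally, $F$ is a function of the unlabelled partition, which gives the last claim.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:cont}}]
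Set $\gamma_0=0$ outside $U$, and fix $c$. By Lemma \ref{lem:local}(ii), $O(\log n)$ steps of projected gradient descent, each costing $O(N)$, find a point $\tilde\theta$ within $1/n$ of $\hat\theta_c$. Then $|\nabla H_c(\tilde\theta)|\leq a_1$. For $j=0,1$ put
\[
q_j(\theta)=H_c(\tilde\theta)+\langle\nabla H_c(\tilde\theta),\theta-\tilde\theta\rangle+\tfrac12a_jn|\theta-\tilde\theta|^2 ,
\]
so that $q_0\leq H_c\leq q_1$ on $U$. Let $g_c$ be the Gaussian density proportional to $e^{-q_0}$. Then, uniformly in $c$,
\[
\frac{\pi(\theta\mid c)}{g_c(\theta)}\leq\frac{\int e^{-q_0}}{\int_Ue^{-q_1}}=(1+o(1))\,(a_1/a_0)^{\dim(\theta)/2}.
\]
So (\ref{eq:dom}) holds with a constant $A$. Rejection sampling with envelope $e^{-q_0}$ performs Step 1 in at most $A$ expected trials.

Take $r=\lceil2A+1\rceil$ in Theorem \ref{thm:main}. This gives $\rho\leq1/2$ and distance at most $2^{-t}$ to the restricted posterior. Each update handles $O(B^p)$ allocations, which with Lemma \ref{lem:strata} gives the cost. The posterior is invariant under relabelling, and the relabellings of $U$ are disjoint. Lemma \ref{lem:local}(i) therefore gives the last claim.
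\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:embed}}]
Let $u_k=(k,k^2,k^3,k^4)$. For a large integer $n$ and vectors $v_i\in\R^4$ to be chosen, take
\[
n_k=n,\qquad m_k=(0,u_k),\qquad S_k=nI,\qquad Y_i=\bigl((8n)^{1/4}x_i,\;v_i\bigr).
\]
For large $n$, these $m_k$ and $S_k$ arise from actual sets of $n$ unblocked observations. The $v_i$ will be bounded by a fixed polynomial in $H$, and $O^*$ hides such polynomials.

Put $X_k=\sum_{c_i=k}x_ix_i^T$ and $E_k=S_k(c)/n-I$. Then $E_k=O^*(n^{-1/2})$, and
\begin{align*}
\tr E_k&=\sqrt{8/n}\sum_{c_i=k}|x_i|^2+\frac1n\sum_{c_i=k}|v_i-u_k|^2+O^*(n^{-3/2}),\\
\tr E_k^2&=\frac8n\,|X_k|^2+O^*(n^{-3/2}),\\
\log\det S_k(c)&=D\log n+\tr E_k-\tfrac12\tr E_k^2+O^*(n^{-3/2}).
\end{align*}
Neither $\sum_kB_k$ nor $\sum_k\sum_{c_i=k}|x_i|^2$ depends on $c$. Since all the $n_k$ are equal, the logarithm of the remaining factors of (\ref{eq:collapsed}) is constant up to $O^*(1/n)$. Therefore
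\begin{equation}
\log\pi(c)=\text{constant}+2\sum_k|X_k|^2+\sum_i\bigl(\langle v_i,u_{c_i}\rangle-\tfrac12|u_{c_i}|^2\bigr)+O^*(n^{-1/2}).
\label{eq:limit}
\end{equation}

Let $k_i,l_i$ be the two components of probe $i$. As a function of $k$, $\langle v_i,u_k\rangle$ can be any polynomial of degree at most four, up to an additive constant. Choose it to be $\lambda_ik-\Lambda(k-k_i)^2(k-l_i)^2$.

If every $c_i$ lies in $\{k_i,l_i\}$, then $(X_k)_k$ is a constant tuple plus $\frac12\sum_i\sigma_i\psi_i$. So $2\sum_k|X_k|^2$ equals $\frac12|\sum_i\sigma_i\psi_i|^2$ plus an affine function of $\sigma$. We can thus choose the $\lambda_i$ so that the main term of (\ref{eq:limit}) is $\mathcal E(\sigma)$ up to a constant. Next choose $\Lambda$ so that the main term at every other allocation lies more than $B\log K+5$ below the maximum. All these numbers are $O^*(1)$.

Finally, round the $x_i$ and $v_i$ to $O(\log H)$ digits. Take $n$ to be a polynomially large number of the form $2j^4$, so that $(8n)^{1/4}$ is an integer. The total error in (\ref{eq:limit}) can then be made at most $1$. Each allocation that violates the conclusion has probability at most $e^{2-5}K^{-B}$, and their total probability is at most $e^{-3}<1/10$.
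\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:gadget}}]
For fixed $j$, the four vectors $x$ are an orthonormal eigenbasis of $J_j$, with eigenvalues $\varepsilon$. So $V(\sigma)=\sum_j(e_j-e_{j+1})\otimes O_j$, where $O_j$ is diagonal in this basis with entries $\pm1$. We have $O_j=J_j$ exactly when its four spins are $+1$. Now
\[
|V(\sigma)|^2=\sum_j|O_j-O_{j-1}|^2=36-|O_0+O_1+O_2|^2 ,
\]
and $J_0+J_1+J_2=0$. There are finitely many $\sigma$, so it remains to show that $O_0+O_1+O_2=0$ forces $(O_j)_j=\pm(J_j)_j$.

Squaring gives $O_iO_j+O_jO_i=-I$ for $i\neq j$, so $\tr(O_iO_j)=-2$. Multiplying by $O_i$ and taking traces gives $2\tr O_j=-\tr O_i$. By symmetry every $O_j$ is traceless. This leaves six possibilities for $O_j$, of three kinds:
\[
\pm J_j,\qquad
\pm\begin{pmatrix}F_j&0\\0&R^jF_jR^{-j}\end{pmatrix},\qquad
\pm\begin{pmatrix}0&F_jR^{-j}\\R^jF_j&0\end{pmatrix},
\]
where $F_0=F_1=\bigl(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\bigr)$ and $F_2=\bigl(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr)$.

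Plane rotations are Frobenius-orthogonal to plane reflections, so matrices of different kinds are orthogonal. All three $O_j$ must therefore be of one kind. The second kind is impossible because $\pm F_0\pm F_1\pm F_2\neq0$. The third is impossible because it gives $\tr(O_0O_2)=\pm2\tr(R^2F_2F_0)=\pm2\sqrt3$. For the first kind $\tr(J_iJ_j)=-2$, so the three signs agree.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:hard}}]
Choose $\lfloor K/3\rfloor$ disjoint triples of components and $\lfloor D/2\rfloor-2$ disjoint coordinate planes of $\R^{D-4}$. A \emph{slot} $\alpha$ is a triple together with a pair of planes. The number $s$ of slots is at least an absolute constant times $KD^2$.

Place the construction of Lemma \ref{lem:gadget} in slot $\alpha$, and call the resulting tuple $V_\alpha$. It is supported on the triple of $\alpha$ and on the off-diagonal blocks joining its two planes. So $V_\alpha$ is orthogonal to every probe of every other slot.

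\emph{Step 1: one variable with $m$ values in each slot.} Let $m\geq2$, and put $m-1$ copies of the twelve probes in each slot. Number the copies $j=1,\dots,\bar\jmath$, where $\bar\jmath=s(m-1)$, and let $\alpha(j)$ be the slot of copy $j$. Multiply the probes of copy $j$ by $\lambda^j$, where $\lambda\leq1/3$ is a small absolute constant. Write $V^j$ for the signed sum of copy $j$ before scaling, so that $|V^j|\leq6$, and put $X=\sum_j\lambda^jV^j$. Define
\[
\mathcal E_0=\tfrac12\sum_j\lambda^{2j}\bigl(|V^j|^2-36\bigr)+\sum_{i<j}\lambda^{i+j}I_{ij},\qquad
I_{ij}=\begin{cases}\langle V^i-V_\alpha,\;V^j+V_\alpha\rangle&\text{if }\alpha(i)=\alpha(j)=\alpha,\\ \langle V^i,V^j\rangle&\text{otherwise.}\end{cases}
\]
This is $\frac12|X|^2$ plus an affine function of the spins.

Call a state a \emph{staircase} if the twelve spins of each copy $j$ have a common value $\tau_j$, and $\tau_j$ is nonincreasing in $j$ within each slot. There are $m$ possibilities in each slot, and $\mathcal E_0=0$ at every staircase. We claim that at every other state
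\begin{equation}
\mathcal E_0\leq-\epsilon_0\lambda^{2\bar\jmath}/2 .
\label{eq:gap}
\end{equation}

Let $j_0$ be the first copy at which the staircase conditions fail. For $i<j_0$ we have $V^i=\pm V_{\alpha(i)}$. For any $j>i$, $I_{ij}$ is then either $0$ or $-2\langle V_\alpha,V^j+V_\alpha\rangle\leq0$. The diagonal terms are also nonpositive.

One of these nonpositive terms is at most $-\epsilon_0\lambda^{2j_0}$. If the spins of copy $j_0$ disagree, it is that copy's diagonal term, by Lemma \ref{lem:gadget}. Otherwise $\tau_{j_0}=1$ and $\tau_i=-1$ for an earlier copy $i$ in the same slot, and $I_{ij_0}=-144$.

The remaining terms have $j_0\leq i<j$. Their sum is at most
\[
144\sum_{j_0\leq i<j}\lambda^{i+j}=\frac{144\,\lambda^{2j_0+1}}{(1-\lambda)(1-\lambda^2)}\leq\frac{\epsilon_0\lambda^{2j_0}}2
\]
for small $\lambda$. This proves (\ref{eq:gap}).

At a staircase, $X=\sum_\alpha y_\alpha V_\alpha$, where $y_\alpha=\sum_{\alpha(j)=\alpha}\tau_j\lambda^j$ takes $m$ values. We shall use two facts about staircases. First, any function of a single $y_\alpha$ is an affine function of the $\tau_j$. Second, since $\lambda\leq1/3$, the sum of $y_\alpha$ over any fixed set of slots determines each summand, and its distinct values differ by at least $\lambda^{\bar\jmath}$.

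\emph{Step 2: arbitrary constraints between two slots.} Let $f_{\alpha\alpha'}(y_\alpha,y_{\alpha'})\in\{0,1\}$ be given for each unordered pair of slots, and let $F$ be the sum of these functions. Fix a pair. Let $\mathcal K$ be the set of its three or six components, and $\mathcal P$ the set of its at most four planes. Let $\mathcal S$ be the set of slots formed from these triples and planes, so $|\mathcal S|\leq12$.

Let $\Psi$ be the family of probes $(e_k-e_l)\otimes xx^T$, indexed by $k\neq l$ in $\mathcal K$ and by the vectors $x$ that have a sign $x_u=\pm1$ in the first coordinate of each plane $u\in\mathcal P$ and zeros elsewhere. It has at most $480$ members. Let $X_k$ be the $k$th matrix of $X$. At a staircase, Lemma \ref{lem:gadget} gives
\[
x^TX_kx=\chi_k\sum_{\{u,v\}\subset\mathcal P}x_ux_v\;y_{(\text{triple of }k,\;\{u,v\})},
\]
where $\chi_k=3,-3,0$ according as $k$ has position $0,1,2$ in its triple. This has three consequences for the functions $\ell_\psi=\langle\psi,X\rangle$, $\psi\in\Psi$, on staircases.

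\begin{itemize}
\item Each $\ell_\psi$ takes at most $m^{12}$ values.
\item Take all $x_u=1$, take $k$ in position $0$ of the triple of $\alpha$, and take $l$ in position $1$ of the triple of $\alpha'$. For this probe $\psi^*$, $\ell_{\psi^*}$ is $3$ or $6$ times the sum of the variables in $\mathcal S$. Hence $f_{\alpha\alpha'}=\varphi(\ell_{\psi^*})$ for some $\{0,1\}$-valued function $\varphi$.
\item Since $\sum_{k\in\mathcal K}X_k=0$, we have $\sum_\psi\ell_\psi^2=2|\mathcal K|\sum_x\sum_{k\in\mathcal K}(x^TX_kx)^2$. Summing over the signs removes all cross terms. What remains is a combination of squares of single variables, and so is affine in the spins.
\end{itemize}

The second divided differences of $\varphi$ are at most $\Lambda=\lambda^{-2\bar\jmath}$ in absolute value. So $\varphi(\ell)+\Lambda\ell^2$ has a convex piecewise linear interpolant on the values of $\ell_{\psi^*}$. The same is true of $\Lambda\ell^2$ on the values of any other $\ell_\psi$. Such an interpolant is an affine function plus a nonnegative combination of at most $m^{12}$ functions $|\ell-h|$.

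Add these representations over $\Psi$, subtract the affine function $\Lambda\sum_\psi\ell_\psi^2$, and sum over pairs of slots. At every staircase we obtain
\begin{equation}
F=u(\sigma)+\sum_e\omega_e\,\bigl|\langle\psi_e,X\rangle-h_e\bigr| ,
\label{eq:ridge}
\end{equation}
where $u$ is affine, $\omega_e\geq0$, and there are at most $480s^2m^{12}$ terms.

\emph{Step 3: the energy.} For each term $e$, add an outlier with probe $\delta\omega_e\psi_e$ and spin $\sigma'_e$. Put
\[
\mathcal E=\mathcal E_0+\delta\Bigl[u(\sigma)+\sum_e\omega_e\sigma'_e\bigl(\langle\psi_e,X\rangle-h_e\bigr)\Bigr]+\frac{\delta^2}2\Bigl|\sum_e\omega_e\sigma'_e\psi_e\Bigr|^2 .
\]
This is $\frac12|X+\delta\sum_e\omega_e\sigma_e'\psi_e|^2$ plus an affine function, so it has the form (\ref{eq:energy}).

Let $G\geq1$ bound the absolute value of the bracket and the last squared norm, over all states. The triangle inequality gives such a bound with $G=2^{O(sm)}$. Take $\delta=\epsilon_0\lambda^{2\bar\jmath}/(100G)$. By (\ref{eq:gap}), $\mathcal E\leq-\delta$ off the staircases. By (\ref{eq:ridge}), the maximum of $\mathcal E$ over $\sigma'$ at a staircase lies between $\delta F$ and $\delta(F+1/4)$. Since $F$ is a nonnegative integer, every state within $\delta/2$ of $\max\mathcal E$ is a staircase that maximizes $F$.

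A positive multiple of an energy is an energy, so we may apply Lemma \ref{lem:embed} to $2\delta^{-1}(B\log K+5)\,\mathcal E$. A draw from the resulting instance reveals a maximizer of $F$ with probability at least $9/10$. For fixed $K$ and $D$ we have $B=O(m^{12})$ and $\log H=O(m)$. The length of the instance and the time to construct it are therefore $O(m^{a_3})$, where $a_3$ is an absolute constant.

\emph{Step 4: reduction from 3-colouring.} If $a$ is small, $aKD^2\geq1$ implies $s\geq2$. Given a graph with $v$ vertices, split the vertices into $s$ groups of size $\lceil v/s\rceil$, adding isolated vertices if needed. Put $m=3^{\lceil v/s\rceil}$, and identify the values of $y_\alpha$ with the colourings of group $\alpha$. Let $f_{\alpha\alpha'}=1$ when the two colourings are proper on the union of the two groups. The graph is 3-colourable exactly when $\max F=\binom s2$.

For a colourable graph, a sampler with error $1/2$ then finds a proper colouring with probability at least $2/5$, and the colouring can be checked. If the sampler ran in time $O(\mathcal L^{aKD^2})$, a few repetitions would decide 3-colourability in time
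\[
O\bigl(m^{a_3aKD^2}\bigr)=O\bigl(3^{\,a_3a(KD^2/s)v}\bigr).
\]
The ratio $KD^2/s$ is bounded by an absolute constant. For sufficiently small $a$ this contradicts the hypothesis.
\end{proof}

\end{document}
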